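# Polylogarithmic Headroom for Overload Protection of PHEV Charging in Radial Grids

Claude

*Autonomous unpublished manuscript*

***Abstract*—When a distribution grid cannot charge every plug-in hybrid electric vehicle (PHEV) as requested, some customers must be refused, delayed, given less energy, or connected elsewhere. We ask how much spare capacity these discrete decisions cost. Each customer offers a finite menu of options, and each option has a connection point, one contiguous charging window, a constant power limit, an energy need, and a value. Vehicles do not discharge, all data are known in advance, and the network is radial and lossless, with $M$ nodes and depth $D$. For a horizon of $N$ slots, we prove that any fractional plan can be converted in polynomial time into a plan with one option per customer and no smaller value. Every load, at every node and slot, changes by at most $O(\min\{D,\log^2 2M\}\log^3N)$ times the largest charger power, regardless of the number of customers. If only the low-voltage transformers are constrained, the factor improves to $O(\log N(\log\log N)^2)$. The latter bound is optimal up to powers of $\log\log N$: unconditionally for rounding, and under the exponential time hypothesis for all polynomial-time algorithms. The algorithms are centralized, and the improvements are asymptotic.**

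***Index Terms*—Admission control, demand-side management (DSM), discrepancy, overload protection, plug-in hybrid electric vehicle (PHEV), radial network, water filling.**

## I. Introduction

Controlled charging protects transformers by moving PHEV load into the valleys of the remaining demand. Once each vehicle has a fixed window, energy need, and connection point, this is a well-understood convex problem. Mou, Xing, Lin, and Fu [1] solve it at a low-voltage transformer (LVT) by one pass of water filling when the vehicles start together. Reference [2] treats general windows iteratively, and [3] describes the set of aggregate loads exactly.

At high penetration, even the flattest load exceeds the rating. The protection mechanism of [1] then reduces all energy needs by a common ratio, so that no customer is fully served. That paper also leaves aside the high-voltage transformer (HVT) and the assignment of loads to phases. An operator would prefer to use the alternatives that customers actually accept: one can leave later, another can manage with half a charge, and a third needs a full charge or nothing. The resulting problem is not convex. It is NP-hard even for identical chargers and a common start [4].

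The usual remedy is to solve a convex relaxation and keep some *headroom* for the error made in rounding its solution. Reference [5] uses a Shapley–Folkman argument. Its headroom, counted in chargers, is the rank of the relevant coupling constraints. This can be $N$ at an LVT, and $N$ times the number of LVTs at an HVT. An adaptive version is given in [6]. The rounding of [7] has an error proportional to the size of a customer's bundle, which can again be of order $N$. Independent randomized rounding [8] has an error that grows with the square root of the capacity. In the scheduling literature, the guarantees of [9] depend on slack in the windows, and [10] loses a fraction $O(\sqrt{\log m/m})$ of the nonpreemptive throughput on $m$ machines.

Logarithmic errors are known for problems with a one-dimensional order. Bohus [11] obtained them for a fixed number of permutations, and Eisenbrand, Pálvölgyi, and Rothvoß [12] for monotone matrices. Their method essentially covers a single transformer whose vehicles draw full power throughout their windows. The profile of a flexible vehicle, however, can be any vector within its power limits, and rounding such vectors can force an error of order $\sqrt N$ [13].

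In this paper, we show that rescheduling the vehicles removes this obstacle. Our results, for the model of Section II, are as follows.

1) Polylogarithmic headroom suffices simultaneously at all nodes of a radial network, for arbitrary windows, power limits, and menus (Theorem 1).
2) If only LVTs are constrained, as in [1], a headroom of $O(\log N(\log\log N)^2)$ chargers suffices (Theorem 2).
3) Rounding can require $\frac12\log N$ chargers. Under the exponential time hypothesis (ETH), every polynomial-time algorithm needs nearly $\log N/\log\log N$ (Theorem 3).

The rounding walk that we use is not new. It combines the method of Beck and Fiala [14], the halving and grouping of [11], and the random step of dependent rounding [15]. Our contribution is to identify a small number of quantities whose preservation allows the loads to be restored by rescheduling, on a tree (Lemma 2) and at a single transformer (Lemma 5).

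Section II sets up the problem. Section III gives the algorithms and their guarantees, Section IV gives the lower bounds, and Section V concludes.

## II. Preliminaries and Problem Formulation

This section describes the options, the network, two facts about charging profiles, and the overload problem.

The time slots are $\mathcal N=\{1,\ldots,N\}$ with $N\ge16$. We write $\log$ for the base-2 logarithm, $a_+=\max\{a,0\}$, and $x(S)=\sum_{k\in S}x(k)$. A *dyadic block* is a set $\{u2^h+1,\ldots,(u+1)2^h\}$ with integers $u,h\ge0$. Any interval of positive integers is partitioned by the maximal dyadic blocks that it contains, and at most two of them have any given length.

### A. Charging Options

Customer $i$ has a finite nonempty menu $O_i$, and the menus are disjoint. An option $o$ consists of a node $g_o$, a nonempty interval $I_o\subseteq\mathcal N$, a power limit $p_o>0$, an energy need $b_o\in[0,p_o|I_o|]$, and a value $v_o$. As in [1], the slot length and the charging efficiency are absorbed into $b_o$. A *profile* for $o$ is a vector $x_o$ that vanishes outside $I_o$ and satisfies

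$$0\le x_o(k)\le p_o,\qquad x_o(I_o)=b_o. \tag{1}$$

Refusal is an option with $b_o=v_o=0$. Uninterruptible charging is a menu with one option per starting time and $b_o=p_o|I_o|$. We put $P=\max_o p_o$.

### B. Radial Network

The network is a rooted forest with $M$ nodes, which represent transformers or lines. Different phases may form different trees. Let $T_g$ consist of $g$ and its descendants, and let $D$ be the largest number of nodes on a path from a root to a leaf. Thus $D=1$ describes separate LVTs, and $D=2$ describes an HVT with its LVTs.

A *plan* $(z,x)$ gives each option a profile $x_o$ and a weight $z_o\ge0$, with $\sum_{o\in O_i}z_o=1$ for every $i$. Its value is $\sum_o v_oz_o$, and its loads are

$$y_g(k)=\sum_{o:\,g_o\in T_g}z_ox_o(k). \tag{2}$$

The plan is *integral* if every $z_o$ is 0 or 1. The loads of $(z',x')$ are denoted by $y'_g$.

### C. Water Filling and Cheapest Profiles

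Given a profile $x_o$ and an interval $V\subseteq I_o$, the *piece* of $o$ in $V$ is the charging task with node $g_o$, window $V$, power limit $p_o$, and energy $x_o(V)$. Its *duration* is $\ell_{o,V}=x_o(V)/p_o$. Profiles and loads of pieces are defined as in (1) and (2). If $I_o$ is partitioned into intervals, then any profiles of the resulting pieces join into a profile of $o$. We omit $V$ from the notation when it is fixed.

First, suppose that some profiles minimize the sum of squares of a load curve. Then no piece of positive weight can move energy from a slot to a strictly lower one. This is the water-filling condition.

Second, let $\pi\in\mathbb R^V$ be a price vector, and let $\pi^\uparrow$ list its entries in nondecreasing order. A cheapest profile fills the slots in that order. Hence

$$\min_{x_o}\langle\pi,x_o\rangle=\langle\pi^\uparrow,w_{o,V}\rangle,\qquad w_{o,V}(s)=p_o\int_{s-1}^{s}\mathbf 1[\ell_{o,V}>u]\,du, \tag{3}$$

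where $s=1,\ldots,|V|$ and the minimum is over profiles of the piece.

### D. Problem Formulation

Let $c_g(k)$ be the rating of node $g$ minus its non-PHEV load. The overload problem is

$$\max\ \sum_o v_oz_o\quad\text{over integral plans with } y_g(k)\le c_g(k)\text{ for all }g,k. \tag{4}$$

Allowing all plans gives a linear program in the variables $z_o$ and $z_ox_o(k)$. We assume that this relaxation is feasible and denote its optimal value by $v^\star$. All data, including input plans, are rational. Polynomial time means polynomial in $N$ and the input length.

*Definition 1:* An *$H$-rounding* of a plan $(z,x)$ is an integral plan $(z',x')$ that selects only options with $z_o>0$ and satisfies

$$|y'_g(k)-y_g(k)|\le HP\qquad\text{for all } g,k. \tag{5}$$

## III. Main Results

We first describe a rounding walk. We then apply it to radial networks and, with a finer construction, to LVTs. Finally, we return to problem (4).

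### A. Rounding Under Local Equations

Let $z$ have coordinates in $[0,1]$, partitioned into groups with integer sums. For a plan, the groups are the menus. A coordinate is *active* if it lies strictly between 0 and 1.

We are also given sets of coordinates called *ledgers*, with each coordinate in at most $\kappa$ of them. Each ledger works in *epochs*, during which it restricts the motion of $z$ by a fixed list of equations.

**Algorithm 1** Rounding Walk

While some coordinate is active, repeat the following steps.

1. Each ledger that is not in an epoch and has $m\ge1$ active coordinates starts an epoch of *size* $m$. It posts at most $m/(4\kappa)$ homogeneous linear equations in these coordinates.
2. Find $\xi\ne0$ that is supported on the active coordinates, sums to zero on every group, and solves all posted equations.
3. Let $t_+,t_->0$ be the largest numbers for which $z+t_+\xi$ and $z-t_-\xi$ lie in the unit cube.
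4. Move to one of these two points. The *deterministic rule* chooses one whose value is at least the current value. The *random rule* chooses the first with probability $t_-/(t_++t_-)$.
5. Each ledger whose number of active coordinates is now at most half the size of its epoch ends the epoch and withdraws its equations.

*Lemma 1:* Algorithm 1 has the following properties.

1) It reaches a 0–1 vector after at most one iteration per coordinate. Group sums and inactive coordinates never change.
2) The change of a ledger's coordinates over an epoch of size $m$ solves the equations of that epoch. It has at most $m$ nonzero entries, all in $[-1,1]$.
3) The deterministic rule never decreases the value. The random rule preserves the expectation of $z$.
4) It runs in polynomial time if the equations are computed in polynomial time and have encoding length polynomial in the original input.

*Proof:* Suppose that $F>0$ coordinates are active. A group with an active coordinate has at least two, so the groups impose at most $F/2$ equations on $\xi$. A ledger with $f$ active coordinates, in an epoch of size $m$, has $m<2f$. It therefore has fewer than $f/(2\kappa)$ posted equations. The numbers $f$ sum to at most $\kappa F$, so fewer than $F/2$ equations are posted in total. Hence $\xi$ exists.

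Each move makes another coordinate inactive. Properties 1–3 now follow from Steps 2–4.

For Property 4, take $\xi$ to be an integer vector of polynomial length. A move multiplies a common denominator of $z$ by one of the numbers $|\xi_o|$. Thus the length of $z$ remains polynomial. ■

### B. Rounding on a Radial Network

Put

$$\Lambda=\lceil\log N\rceil+1,\qquad \gamma=\min\{D,\ 2(\lceil\log M\rceil+1)^2\}.$$

We use a family of node sets, called *zones*, such that every node lies in at most $\alpha$ zones and every $T_g$ is a disjoint union of at most $\beta$ zones. The sets $T_g$ themselves give $\alpha=D$ and $\beta=1$. Alternatively, number the nodes in depth-first order, so that each $T_g$ is an interval, and take the dyadic blocks in $\{1,\ldots,M\}$. This gives $\alpha=\lceil\log M\rceil+1$ and $\beta=2\alpha$. We choose the family with $\alpha\beta=\gamma$.

**Algorithm 2** Rounding on a Radial Network

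1. Partition every window into maximal dyadic blocks. The input profiles define a piece in each of these blocks.
2. For each zone $Z$ and block $V$, form the ledger of options that have $g_o\in Z$ and have $V$ in their partition. Set $\kappa=2\alpha\Lambda$.
3. Run Algorithm 1 to obtain $z'$. In an epoch of size $m$, ledger $(Z,V)$ posts the following equations in its active options.
   - If $m\ge4\kappa N$, it posts $\sum_o\xi_ow_{o,V}(s)=0$ for $s=1,\ldots,|V|$.
   - Otherwise, it sorts the options by nonincreasing $\ell_{o,V}$. It cuts the list into $\lfloor m/(4\kappa)\rfloor$ consecutive batches of $4\kappa$ options and a remainder. For each batch, it posts $\sum_o\xi_op_o=0$.
4. With $z'$ fixed, find profiles minimizing $\max_{g,k}|y'_g(k)-y_g(k)|$ by linear programming.

*Theorem 1:* For every plan on a radial network, Algorithm 2 computes in polynomial time an $H$-rounding with

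$$H=8\gamma\Lambda^2(\Lambda+2)=O\big(\min\{D,\log^2 2M\}\log^3N\big). \tag{6}$$

Under the deterministic rule, the value does not decrease. Under the random rule, each option $o$ is selected with probability exactly $z_o$, and (5) holds for every outcome.

The proof rests on the following lemma. Its hypothesis concerns only the power limits and durations in each subtree, and places no condition on the shapes of the profiles.

*Lemma 2:* Consider pieces with a common window $V$, attached to arbitrary nodes. Let $z,z'\ge0$ be weights, and put $\varepsilon=z'-z$. Suppose that

$$\Big|\sum_{o:\,g_o\in T_g}\varepsilon_ow_o(s)\Big|\le\delta\qquad\text{for all } g\text{ and }s=1,\ldots,|V|. \tag{7}$$

Then, for any profiles $x$, there are profiles $x'$ with $|y'_g(k)-y_g(k)|\le\delta$ for all $g$ and all $k\in V$.

*Proof:* As $x'$ varies, the arrays $(y'_g-y_g)_g$ form a compact convex set. Suppose that it misses the cube of radius $\delta$ centered at zero. By separation, there are vectors $\pi_g\in\mathbb R^V$ with

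$$\min_{x'}\sum_g\langle\pi_g,y'_g-y_g\rangle>\delta\sum_g\|\pi_g\|_1. \tag{8}$$

Let $\Pi_g$ be the sum of these vectors over $g$ and its ancestors. By (2) and (3), the left side of (8) equals

$$\sum_o z'_o\langle\Pi_{g_o}^\uparrow,w_o\rangle-\sum_o z_o\langle\Pi_{g_o},x_o\rangle\ \le\ \sum_o\varepsilon_o\langle\Pi_{g_o}^\uparrow,w_o\rangle. \tag{9}$$

Let $\bar g$ be the parent of $g$, with $\Pi_{\bar g}=0$ when $g$ is a root. Put $\sigma_g=\Pi_g^\uparrow-\Pi_{\bar g}^\uparrow$. Then $\Pi_{g_o}^\uparrow$ is the sum of the $\sigma_g$ over $g_o$ and its ancestors. By (7), the right side of (9) is therefore

$$\sum_g\Big\langle\sigma_g,\sum_{o:\,g_o\in T_g}\varepsilon_ow_o\Big\rangle\le\delta\sum_g\|\sigma_g\|_1 .$$

Sorting does not increase $\ell_1$ distances, because

$$\|a^\uparrow-b^\uparrow\|_1=\int_{\mathbb R}\big|\#\{k:a(k)>u\}-\#\{k:b(k)>u\}\big|\,du\le\|a-b\|_1.$$

Thus $\|\sigma_g\|_1\le\|\Pi_g-\Pi_{\bar g}\|_1=\|\pi_g\|_1$, which contradicts (8). ■

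*Proof of Theorem 1:* An option has at most $2\Lambda$ pieces, and its node lies in at most $\alpha$ zones. It therefore lies in at most $\kappa$ ledgers. Both cases of Step 3 post at most $m/(4\kappa)$ equations, with coefficients computed directly from the input. Lemma 1 gives all the claims except (5).

Fix a ledger $(Z,V)$ and an index $s$. We follow the sum of $z_ow_{o,V}(s)$ over this ledger. It is constant during epochs of size $m\ge4\kappa N$.

Consider an epoch of smaller size $m$, with change $\varepsilon$. For each $u$, the options with $\ell_{o,V}>u$ form an initial segment of the sorted list. This segment consists of complete batches and fewer than $4\kappa$ other options. Hence

$$\Big|\sum_o\varepsilon_op_o\mathbf 1[\ell_{o,V}>u]\Big|\le P\min\{4\kappa,m\}.$$

By (3), the sum that we follow changes by at most the same amount.

Successive epoch sizes decrease by a factor of at least two. So at most $\Lambda$ epochs have $4\kappa\le m<4\kappa N$, and the sizes below $4\kappa$ add up to at most $8\kappa$. The total change is at most $4\kappa(\Lambda+2)P$.

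Every $T_g$ is a disjoint union of at most $\beta$ zones. Thus (7) holds for the pieces with window $V$, with $\delta=4\beta\kappa(\Lambda+2)P$. Apply Lemma 2 to every block and join the new profiles. Each slot lies in at most $\Lambda$ blocks, so each load changes by at most $\Lambda\delta=HP$. The profiles found in Step 4 are at least as good. ■

### C. Nearly Optimal Rounding for LVTs

We now assume $D=1$. A customer may still have options at several LVTs. In this case water filling averages errors over many slots, so much less has to be preserved.

We scale the unit of power so that all $p_o$ and $b_o$ are integers. In particular, $P\ge1$.

**Algorithm 3** Rounding for LVTs

Run Algorithm 1 with one ledger per LVT, consisting of its options, and with $\kappa=1$. In an epoch of size $m$, the LVT treats the $m$ initially active options as follows.

1. It rounds the cumulative sums of their current profiles down to multiples of $1/m^2$, and takes differences to obtain new profiles.
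2. If $m\ge4N$, it posts $\sum_o\xi_ox_o(k)=0$ for all $k\in\mathcal N$. Otherwise, it posts the equations of Lemma 5 below.
3. When the epoch ends, it chooses new profiles for these $m$ options by linear programming. They minimize the largest deviation from the load just after Step 1.

*Theorem 2:* If $D=1$, the conclusions of Theorem 1 hold for Algorithm 3 with

$$H=O\big(\log N\,(\log\log N)^2\big). \tag{10}$$

The implied constant is absolute.

We need three lemmas. The first is an approximate form of the Gale–Ryser condition [16], proved here by water filling.

*Lemma 3:* Consider pieces at one LVT with a common window $V$ of $L$ slots. Let $z,z'\ge0$ and $\varepsilon=z'-z$. Suppose that, for $s=1,\ldots,L$,

$$\Big|\sum_o\varepsilon_op_o(s-L+\ell_o)_+\Big|\le\delta s,\qquad \Big|\sum_o\varepsilon_op_o\min\{s,\ell_o\}\Big|\le\delta s. \tag{11}$$

Then, for any profiles $x$, there are profiles $x'$ with $\|y'-y\|_\infty\le\delta$.

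*Proof:* Choose $x'$ to minimize $\sum_k(y'(k)-y(k))^2$. This is the flattening problem of [1] with base load $-y$. On any set $S\subseteq V$ of $s$ slots, every profile satisfies

$$p_o(s-L+\ell_o)_+\le x_o(S)\le p_o\min\{s,\ell_o\}. \tag{12}$$

Let $S$ be the set on which $y'-y$ is largest. By the water-filling condition, each $x'_o$ with $z'_o>0$ either vanishes on $S$ or equals $p_o$ on $V\setminus S$. It therefore attains the lower bound in (12). Consequently,

$$s\max_k(y'-y)(k)=y'(S)-y(S)\le\sum_o\varepsilon_op_o(s-L+\ell_o)_+\le\delta s.$$

Now let $S$ be the set on which $y'-y$ is smallest. Each $x'_o$ with $z'_o>0$ either equals $p_o$ on $S$ or vanishes outside $S$. It attains the upper bound in (12), and the second part of (11) gives $\min_k(y'-y)(k)\ge-\delta$. ■

The next lemma enforces inequalities such as (11) with few equations.

*Lemma 4:* Let $\phi_1,\ldots,\phi_q$ each have the form $(s-a_o)_+$ or $\min\{s,a_o\}$. Let $0<p_o\le P$, and let $B,J$ be positive integers. There is a set $K\subseteq[1,N]$ of at most $q/B+J+1$ points with the following property. If $\varepsilon\in[-1,1]^q$ and $G=\sum_o\varepsilon_op_o\phi_o$ vanishes on $K$, then

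$$|G(s)|\le sPB\min\{1,(\ln N)/J\}\qquad\text{for all } s\in\mathcal N. \tag{13}$$

*Proof:* Put into $K$ the points $\lceil N^{j/J}\rceil$ for $j=0,\ldots,J$. Also sort the numbers $a_o$ that lie in $[1,N]$, with multiplicity, and put every $B$th one into $K$.

Take $s\in\mathcal N\setminus K$, and let $s_1<s<s_2$ be its neighbors in $K$. Fewer than $B$ of the $a_o$ lie in $(s_1,s_2)$. Let $\hat\phi_o$ be the affine function that agrees with $\phi_o$ at $s_1$ and $s_2$. Since $G$ vanishes at both points,

$$G(s)=\sum_o\varepsilon_op_o\big(\phi_o(s)-\hat\phi_o(s)\big).$$

A term vanishes unless $a_o\in(s_1,s_2)$. In that case, both $(s-a_o)_+$ and its affine interpolant lie in $[0,s-s_1]$. The function $\min\{s,a_o\}=s-(s-a_o)_+$ has the same interpolation error up to sign. Thus $|G(s)|\le PB(s-s_1)$.

Let $j$ be the largest index with $N^{j/J}\le s$. As $s$ is an integer, $\lceil N^{j/J}\rceil\le s$, and so $s_1\ge N^{j/J}>sN^{-1/J}$. This gives $s-s_1\le s\min\{1,(\ln N)/J\}$. ■

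*Lemma 5:* Given $m$ options at one LVT and their profiles $x$, one can compute in polynomial time at most $m/4$ homogeneous linear equations with the following property. If $z,z'\in[0,1]^m$ and $z'-z$ solves them, then there are profiles $x'$ with $\|y'-y\|_\infty\le\Delta P$, where $\Delta=O((\log\log N)^2)$.

*Proof:* We use blocks adapted to the endpoints of the $m$ windows. Write each window as the set of slots in a half-open interval with integer endpoints. Sort all these endpoints as $e_1\le\cdots\le e_{2m}$, breaking ties arbitrarily. Each option $o$ owns two indices $j_o^-<j_o^+$, and each index has one owner.

Let cell $j$ be the possibly empty set of slots in $(e_j,e_{j+1}]$. Then $I_o$ is the union of cells $j_o^-,\ldots,j_o^+-1$. Partition this index range into maximal dyadic blocks $Q$. The cells of each $Q$ form the window of a piece of $o$. We ignore blocks that contain no slot.

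A block $Q$ of length $2^h$ carries at most $2^h$ pieces. To see this, let $Q'$ be the adjacent block for which $Q\cup Q'$ is dyadic of length $2^{h+1}$. If $Q$ is maximal for $o$, the range of $o$ does not contain $Q'$. Hence $j_o^+\in Q'$ if $Q'$ lies to the right, and $j_o^--1\in Q'$ if it lies to the left. At most $2^h$ options have this property. Also, at most $2m/2^h$ blocks of length $2^h$ are used.

Put $r=\lceil\log\log N\rceil$, so that $\ln N\le2^r$, and define

$$B_h=\Big\lceil\frac{48(h+r)(h+r+1)}{r}\Big\rceil .$$

By telescoping, $\sum_{h\ge0}1/B_h\le1/48$. For a block of length $2^h$, there are two cases.

*Case 1:* $2^h<B_h$. We impose no equations and keep the profiles of the pieces. Their load changes by at most $B_hP$.

*Case 2:* $2^h\ge B_h$. Apply Lemma 4 to each of the two sums in (11), with $B=B_h$ and $J=\lfloor2^h/B_h\rfloor\ge2^{h-1}/B_h$. We require each sum to vanish on its set $K$. This takes at most

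$$2(2^h/B_h+J+1)\le6\cdot2^h/B_h$$

equations. By (13) and Lemma 3, the pieces can be rescheduled so that their load changes by at most

$$\delta_h=PB_h\min\{1,\ 2^{r+1-h}B_h\}. \tag{14}$$

Bound (14) also holds in Case 1, where the minimum equals 1. The total number of equations is at most $\sum_h12m/B_h\le m/4$.

Each slot belongs to at most one block of each length, so the load changes by at most $\sum_h\delta_h$. For $h\le3r$, we have $B_h\le192(4r+1)$, and these terms add up to $O(r^2)P$. For $h>3r$, we have $B_h\le192h^2$ and $2^{r-h}\le2^{-2h/3}$, and these terms add up to $O(P)$. ■

*Proof of Theorem 2:* Step 1 of Algorithm 3 replaces each profile entry by its rounding, up or down, to a multiple of $1/m^2$. Since $p_o$ and $b_o$ are integers, the result is again a profile. The load changes by at most $1/m\le P/m$. Epoch sizes decrease by a factor of at least two, so these changes add up to at most $2P$ at each LVT.

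Step 2 posts at most $m/4$ equations. Because of Step 1, their coefficients have length polynomial in the original input, whatever happened in earlier epochs. Lemma 1 therefore applies, and the linear programs of Step 3 have polynomial size as well.

An epoch with $m\ge4N$ causes no further change of the load. Any other epoch causes a further change of at most $\Delta P$, by Lemma 5 and Property 2 of Lemma 1. An LVT has at most $\log N+3$ epochs of the latter kind. Hence (5) holds with $H=2+(\log N+3)\Delta$. ■

### D. Overload Protection

Let $H$ be given by (6), or by (10) when $D=1$.

*Corollary 1:* For problem (4), the following can be computed in deterministic polynomial time.

1) An integral plan of value at least $v^\star$ with $y_g(k)\le c_g(k)+HP$ for all $g,k$.
2) A price for each option, depending on the option only through $(g_o,I_o,p_o,b_o)$, such that this plan gives every customer an option maximizing value minus price.
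3) An integral plan with no overload and value at least $(1-HP/C)v^\star$, provided that every menu contains refusal and $c_g(k)\ge C\ge HP$ for all $g,k$.

*Proof:* For Part 1, round an optimal plan of the relaxation.

For Part 2, let $\pi_g(k)$ be optimal multipliers of the capacity constraints, and define $\Pi_g$ as in Lemma 2. Let the price of $o$ be the minimum of $\langle\Pi_{g_o},x_o\rangle$ over its profiles. The optimal plan maximizes $\sum_oz_o(v_o-\langle\Pi_{g_o},x_o\rangle)$ over all plans. Thus $z_o>0$ only if $o$ maximizes value minus price in its menu. Rounding selects only such options.

For Part 3, put $\theta=HP/C$. Multiply the optimal weights by $1-\theta$, and give the remaining weight to refusal. The loads are now at most $(1-\theta)c_g(k)\le c_g(k)-HP$, and the value is $(1-\theta)v^\star$. Round this plan. ■

*Remark 1:* Theorems 1 and 2 apply to any plan, and (5) is two-sided. If the input plan flattens the load curves, rounding changes the peak and the standard deviation of each curve by at most $HP$.

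*Remark 2:* Chargers that are either off or at full power cost a further headroom of at most $4\gamma P$, provided that each $b_o/p_o$ is an integer. After rounding, run Algorithm 1 on the coordinates $x'_o(k)/p_o$ of the selected options. Use one group per option, one ledger per zone and slot, and $\kappa=\alpha$. A ledger preserves its load with one equation in each epoch of size at least $4\alpha$. Afterwards its load moves by less than $4\alpha P$. Summing over at most $\beta$ zones gives the claim.

*Remark 3:* With one LVT and $p_o=1$, the model is preemptive scheduling with migration, by the wrap-around rule [17] applied in each slot. Suppose that release times and deadlines are integers in $[0,N]$. Corollary 1 then attains the optimal weighted throughput of $m$ machines using $m+O(\log N(\log\log N)^2)$ machines, in time polynomial in $N$ and the input length.

## IV. Worst-Case Examples

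We first show that rescheduling is essential, and then that Theorem 2 is nearly optimal. All examples have one LVT and $p_o=1$.

### A. Rounding Without Rescheduling

We use the standard Hadamard example from discrepancy theory [13]. Let $N$ be a power of two, and let $W$ be a Hadamard matrix of order $N$ whose first column consists of ones. Customer $j$ has two options, each of weight $1/2$. One is refusal. The other has window $\mathcal N$, profile $(1+W_{kj})/2$ in slot $k$, and the corresponding energy need.

Encode a selection by $\chi\in\{-1,1\}^N$. If the profiles are kept, the load changes by $W\tilde\chi/4$, where $\tilde\chi$ is $\chi$ with $\sum_j\chi_j$ added to its first entry. Since $\|W\tilde\chi\|_2^2\ge N(N-1)$, some slot changes by at least $\sqrt{N-1}/4$.

### B. Logarithmic Headroom Is Necessary

By the sparsification lemma [18], ETH implies that 3-SAT with $q$ clauses cannot be decided deterministically in time $2^{o(q)}$. The construction below is an elementary recursive composition. A more intricate recursion is used in [19] to prove multiplicative hardness of machine minimization.

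*Theorem 3:* Consider one LVT with constant capacity and options with $p_o=1$, $b_o=|I_o|$, and $v_o=0$.

1) If $N$ is a power of two, some plan has no $H$-rounding with $H<\frac12\log N$.
2) Assume ETH, and fix $\eta\in(0,1)$. No deterministic polynomial-time algorithm finds, whenever (4) is feasible, an integral plan with overload at most $(1-\eta)\log N/\log\log N$.

*Proof:* For Part 1, let $N=2^d$. For each dyadic block in $\mathcal N$ with at least two slots, create a customer who charges throughout either its left half or its right half. Weights $1/2$ give the constant load $d/2$. In an integral plan, start from $\mathcal N$ and repeatedly pass to the selected half. The slot reached has load $d$.

For Part 2, take a formula with $q$ clauses of three literals, in which every variable occurs. We first build a base instance. For each variable and each of its two literals, reserve a separate run of consecutive slots, with one slot per occurrence of the literal and one spare slot. The total number $R$ of slots satisfies $3q\le R\le9q$.

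Each variable has a customer who occupies one of its two runs, which we interpret as making that literal false. Each clause has a customer who occupies the slot of one of its three occurrences. A selection with peak at most 1 exists exactly when the formula is satisfiable.

Now put $d=\lceil R/\log^2R\rceil$ and $N=R^d$. Identify the slots with the words of length $d$ over $\{1,\ldots,R\}$, in lexicographic order. For each word $u$ of length less than $d$, create a copy of the base instance in which slot $j$ is replaced by all slots beginning with $uj$. Windows remain intervals, and the instance has size polynomial in $N$. Set the capacity to $d$.

If the formula is satisfiable, every copy can be given peak at most 1. Each slot is covered by $d$ copies, so (4) is feasible.

If the formula is unsatisfiable, fix any integral plan. Every copy $u$ has a letter $j$ at which its own load is at least 2. Following such letters from the empty word leads to a slot with load at least $2d$.

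As $q\to\infty$, we have $\log N=d\log R=o(q)$ and $\log N/\log\log N=(1+o(1))d$. For large satisfiable formulas, the assumed algorithm therefore returns a plan with peak below $2d$. Running it up to its time bound and checking the output decides satisfiability in time $N^{O(1)}=2^{o(q)}$. This contradicts ETH. ■

## V. Conclusion

We have studied the capacity needed to make discrete choices among contiguous, charge-only options that are known in advance. On a lossless radial network, polylogarithmic headroom suffices at all nodes simultaneously to attain the value of the convex relaxation. When only LVTs are constrained, the worst-case headroom is $(\log N)^{1+o(1)}$ chargers. Under ETH, the same estimate describes what polynomial-time algorithms need to attain the discrete optimum.

The constants in our upper bounds are large, and we do not claim a numerical improvement at ordinary day-ahead horizons. The best exponent for networks with $D\ge2$ remains open, as do online and decentralized versions of the results.

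## References

[1] Y. Mou, H. Xing, Z. Lin, and M. Fu, "Decentralized optimal demand-side management for PHEV charging in a smart grid," *IEEE Trans. Smart Grid*, vol. 6, no. 2, 2015.

[2] L. Gan, U. Topcu, and S. H. Low, "Optimal decentralized protocol for electric vehicle charging," *IEEE Trans. Power Syst.*, vol. 28, no. 2, 2013.

[3] K. Mukhi, G. Loho, and A. Abate, "Exact characterization of aggregate flexibility via generalized polymatroids," arXiv:2503.23458, 2025.

[4] E. L. Lawler, "Recent results in the theory of machine scheduling," in *Mathematical Programming: The State of the Art*. Springer, 1983.

[5] R. Vujanic, P. Mohajerin Esfahani, P. J. Goulart, S. Mariéthoz, and M. Morari, "A decomposition method for large scale MILPs, with performance guarantees and a power system application," *Automatica*, vol. 67, 2016.

[6] A. Falsone, K. Margellos, and M. Prandini, "A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees," *Automatica*, vol. 103, 2019.

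[7] T. Nguyen, A. Peivandi, and R. Vohra, "Assignment problems with complementarities," *J. Econ. Theory*, vol. 165, 2016.

[8] P. Raghavan and C. D. Thompson, "Randomized rounding: A technique for provably good algorithms and algorithmic proofs," *Combinatorica*, vol. 7, 1987.

[9] N. Jain, I. Menache, J. Naor, and J. Yaniv, "Near-optimal scheduling mechanisms for deadline-sensitive jobs in large computing clusters," *ACM Trans. Parallel Comput.*, vol. 2, 2015.

[10] S. Im, S. Li, and B. Moseley, "Breaking 1−1/e barrier for nonpreemptive throughput maximization," *SIAM J. Discrete Math.*, vol. 34, 2020.

[11] G. Bohus, "On the discrepancy of 3 permutations," *Random Struct. Algorithms*, vol. 1, 1990.

[12] F. Eisenbrand, D. Pálvölgyi, and T. Rothvoß, "Bin packing via discrepancy of permutations," *ACM Trans. Algorithms*, vol. 9, 2013.

[13] J. Spencer, "Six standard deviations suffice," *Trans. Amer. Math. Soc.*, vol. 289, 1985.

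[14] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Appl. Math.*, vol. 3, 1981.

[15] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, 2006.

[16] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[17] R. McNaughton, "Scheduling with deadlines and loss functions," *Manage. Sci.*, vol. 6, 1959.

[18] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[19] J. Chuzhoy and J. Naor, "New hardness results for congestion minimization and machine scheduling," *J. ACM*, vol. 53, 2006.
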